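# Least favourable copulas and the limits of coordinatewise warping in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Warped regression estimators transform each covariate through its marginal distribution and treat the copula as a correction. We ask how hard regression can be once the margins are fixed, which copula is the worst, and whether a warping can cope with it. The regression function is bounded and anisotropic Hölder, and the design may be unbounded. For unimodal margins, we find the largest and the smallest minimax $L^2$ risk over all copulas, up to constants and for every sample size. The largest is reached by coupling the level sets of the marginal densities, and the smallest by the comonotone copula. For arbitrary margins, we find the largest risk up to a logarithm. For unimodal margins with polynomial upper tails, every survival Clayton copula is least favourable. If one such tail is heavy and another is light, relative to the smoothness, all linear estimators with nonrandom product weights lose a power of $n$ in the worst case. This covers known-design warped kernel estimators with nonrandom bandwidths, for every coordinatewise warping. For unimodal margins, a data-driven estimator attains the worst-case risk using only an upper bound on the smoothness.

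**MSC 2010 subject classifications:** Primary 62G08; secondary 62C20, 62H05.

**Contents.** 1 Introduction. 2 Margins and couplings. 3 The case of known design distribution. 4 Limits of coordinatewise warping. 5 Data-driven regression estimate. 6 Concluding remarks. 7 Proofs.

## 1. Introduction

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of a pair satisfying

$$Y=r(\mathbf X)+\varepsilon, \tag{1}$$

where $\mathbf X=(X_1,\dots,X_d)$ has law $P$ on $\mathbb R^d$ and $\varepsilon$ is a standard Gaussian variable independent of $\mathbf X$. The goal is to estimate, in $L^2(P)$, a bounded function $r$ with smoothness $\beta_l$ in direction $l$.

For bounded designs, the classical rate is $n^{-2\bar\beta/(2\bar\beta+d)}$, where $\bar\beta$ is the harmonic mean of the $\beta_l$. Answering a question of Stone (1982), Kohler et al. (2009) showed in the isotropic case that boundedness of the design can be replaced by a moment of order larger than $2\beta$.

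Warping (Yang, 1981; Kerkyacharian and Picard, 2004) is another way to handle unbounded designs. Chagny et al. (2019) extended it to several dimensions. Write $F_l$ for the marginal c.d.f.'s, $\widetilde F(\mathbf x)=(F_l(x_l))_l$, and $c$ for the copula density. Their estimator for a known design is

$$\widehat r_{\mathbf h}(\mathbf x)=\frac1{n\,c(\widetilde F(\mathbf x))}\sum_{i=1}^nY_i\prod_{l=1}^d\frac1{h_l}K_l\Big(\frac{F_l(x_l)-F_l(X_{l,i})}{h_l}\Big). \tag{2}$$

Their adaptive rate requires no moment of $\mathbf X$. In exchange, $c$ must be bounded away from $0$ and $\infty$ on the estimation set, and the smoothness assumption bears on $c\cdot(r\circ\widetilde F^{-1})$ rather than on $r$.

In (2), the margins alone shape the smoothing windows, and the copula only renormalizes. This suggests the following question. *Keep the smoothness assumption on $r$, fix the margins, and let the copula vary freely. How large can the minimax risk be, which copula makes it largest, and can some coordinatewise warping attain it?*

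For unimodal margins, we compute both extremes of the minimax risk over all copulas up to constants, and exhibit extremal copulas. For arbitrary margins, we compute the largest risk up to a logarithm.

The answer is easiest to read for unimodal margins with tails of order $x^{-1/\xi_l}$ (Assumption $(H_\xi)$ below). Put $\rho_l=1/(2\beta_l)$. The risk is then $n^{-1/(1+\gamma)+o(1)}$, with $\gamma$ as follows.

| Situation | $\gamma$ |
|---|---|
| Comonotone copula (the easiest) | $\max(\max_l\xi_l,\ \max_l\rho_l)$ |
| Copula density bounded away from $0$ and $\infty$ | $\max(\max_l\xi_l,\ \sum_l\rho_l)$ |
| Survival Clayton copula (the hardest) | $\max(\sum_l\xi_l,\ \sum_l\rho_l)$ |
| Best separable estimator, worst copula | $\sum_l\max(\xi_l,\rho_l)$ |

Separable estimators are linear estimators with nonrandom product weights. They include (2) with any coordinatewise warping. The last line is a lower bound for every $\beta$, and it is attained when all $\beta_l\le1$.

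Besides Kohler et al. (2009), the closest results describe the risk through the joint law of the design. Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024) relate local rates to local mass. Zamolodtchikov (2026) treats unbounded designs, for isotropic $\beta\le1$ and up to logarithms, through negative moments of a locally regular joint density. Our bounds for a fixed design rest on the same local bias-variance balance. The weakness of companding in several dimensions is also a known theme in quantization (Bucklew, 1981). To our knowledge, the extremal problem over copulas and the polynomial lower bound for all separable estimators are new.

Section 2 introduces the couplings, and Section 3 solves the extremal problem. Section 4 deals with warping and Section 5 with adaptation. Section 6 lists what remains open, and Section 7 contains the proofs.

## 2. Margins and couplings

Fix $\beta\in(0,\infty)^d$ and put

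$$\rho_l=\frac1{2\beta_l},\qquad \rho=\sum_l\rho_l,\qquad \theta=\frac1{1+\rho}=\frac{2\bar\beta}{2\bar\beta+d},\qquad \theta_l=\frac1{1+\rho_l}.$$

Let $m_l=\lceil\beta_l\rceil-1$. The class $\mathcal H(\beta)$ consists of the measurable functions $r:\mathbb R^d\to[-1,1]$ such that

$$|\partial_l^{m_l}r(\mathbf x+s\mathbf e_l)-\partial_l^{m_l}r(\mathbf x)|\le|s|^{\beta_l-m_l}\quad\text{for all }l,\ \mathbf x,\ s.$$

Writing $\|\cdot\|_P$ for the norm of $L^2(P)$, the minimax risk is

$$R_n(P)=\inf_{\widehat r}\sup_{r\in\mathcal H(\beta)}\mathbb E\|\widehat r-r\|_P^2,$$

where $\widehat r$ may depend on $P$. Our upper bounds only use $\mathbb E[\varepsilon|\mathbf X]=0$ and $\mathbb E[\varepsilon^2|\mathbf X]\le1$.

Let $\mu_1,\dots,\mu_d$ be laws on $\mathbb R$, and let $\Pi$ be the set of laws on $\mathbb R^d$ with these margins. For $0<t\le1/4$, define the interquantile ranges and their product,

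$$\lambda_l(t)=F_l^{-1}(1-t)-F_l^{-1}(t),\qquad \Lambda(t)=\prod_l\lambda_l(t).$$

We use two assumptions.

**$(H_{uni})$** Each $\mu_l$ has a density $f_l$ that is nondecreasing and then nonincreasing. We then set $\lambda_0=\min(1,\min_l\lambda_l(1/4))>0$.

**$(H_\xi)$** Assumption $(H_{uni})$ holds, and there are $A\geq1$ and $\xi_l>0$ such that $f_l(x)\le A(1+|x|)^{-1-1/\xi_l}$ on $\mathbb R$ and $f_l(x)\ge A^{-1}(1+x)^{-1-1/\xi_l}$ on $[0,\infty)$. We set $\xi=\sum_l\xi_l$.

The first covers, for instance, uniform, Gaussian, gamma and lognormal margins. The second covers Student margins with $1/\xi_l$ degrees of freedom.

Constants in $\lesssim$ and $\asymp$ depend on $d$, $\beta$ and, under $(H_{uni})$, on $\lambda_0$. Under $(H_\xi)$ they may also depend on $A$, the $\xi_l$, and the fixed copula parameters or kernels named in the statement.

Two elements of $\Pi$ play a special role. The first is the comonotone law $P^+$ of $(F_l^{-1}(T))_l$, where $T$ is uniform on $(0,1)$.

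The second is defined under $(H_{uni})$. For $0<t<1$, define $y_l(t)$ and the interval $J_l(t)$ by

$$\int\min(f_l,y_l(t))=t,\qquad J_l(t)=\{f_l>y_l(t)\}.$$

The *level coupling* $P^*$ is obtained by drawing $T$, and then drawing $\mathbf X$ uniformly in the box $B(T)=\prod_lJ_l(T)$. Since $dt=|J_l(t)|\,dy_l(t)$,

$$\int_0^1\frac{\mathbf 1_{J_l(t)}(x)}{|J_l(t)|}\,dt=\int_0^\infty\mathbf 1_{f_l(x)>y}\,dy=f_l(x)\quad\text{a.e.},$$

so $P^*\in\Pi$. The intervals $J_l(t)$ decrease with $t$, whence $\mu_l(J_l(t))\ge1-t$. Therefore

$$|J_l(t)|\ge\lambda_l(t),\qquad 0<t\le1/4. \tag{3}$$

Writing a unimodal law as a mixture of uniform laws goes back to Khintchine (1938). Bryson and Johnson (1982) used his theorem to build multivariate laws.

## 3. The case of known design distribution

### 3.1. Unimodal margins

Define

$$\Phi_n=\int_0^{1/4}\min\Big\{1,\Big(\frac{\Lambda(t)}{nt}\Big)^\theta\Big\}dt,\qquad \Phi_{n,l}=\int_0^{1/4}\min\Big\{1,\Big(\frac{\lambda_l(t)}{nt}\Big)^{\theta_l}\Big\}dt.$$

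**Theorem 3.1.** *Assume $(H_{uni})$. For every $n\ge1$ and every $P\in\Pi$,*

$$\max_l\Phi_{n,l}\ \lesssim\ R_n(P)\ \lesssim\ \Phi_n.$$

*Both bounds are attained: $R_n(P^+)\asymp\max_l\Phi_{n,l}$ and $R_n(P^*)\asymp\Phi_n$.*

These inequalities are Fréchet bounds for the minimax risk. The law $P^*$ depends on neither $n$ nor $\beta$. Hence a single copula is least favourable, up to constants, for all sample sizes and all smoothness indices.

By monotone convergence, $n^\theta\Phi_n$ increases to the integral in (4) below. This gives an exact answer to Stone's question in terms of the margins.

**Corollary 3.1.** *Assume $(H_{uni})$. Then $R_n(P)=O(n^{-\theta})$ for every $P\in\Pi$ if and only if*

$$\int_0^{1/4}\Big(\frac{\Lambda(t)}t\Big)^\theta dt<\infty. \tag{4}$$

*If (4) fails, then $n^\theta R_n(P^*)\to\infty$.*

The tails enter (4) only through the product $\Lambda$, so a light tail in one coordinate can compensate for a heavy tail in another. A separate condition on each coordinate cannot express this.

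### 3.2. Arbitrary margins

When the margins have atoms or gaps, covering numbers replace interquantile ranges. Let $N_l(t,b)$ be the least number of closed intervals of length $b^{\rho_l}$ whose union has $\mu_l$-mass at least $1-t$. With the convention $\inf\emptyset=1$, set

$$b_n(t)=\inf\Big\{b\in(0,1]:\prod_lN_l(t,b)\le ntb\Big\},\qquad S_n=\sup_{0<t\le1/4}t\,b_n(t).$$

**Theorem 3.2.** *For arbitrary margins and every $n\ge1$,*

$$S_n\ \lesssim\ \sup_{P\in\Pi}R_n(P)\ \lesssim\ \int_0^{1/4}b_n(t)\,dt\ \le\ (1+\log n)\,S_n,$$

*with constants depending only on $d$ and $\beta$. The upper bound is achieved by an estimator that uses the margins but not the copula.*

Either end of this bracket can be the true order. For Dirac margins, the risk and $S_n$ are both of order $1/n$. Under $(H_\xi)$ with $\xi=\rho$, the risk is of order $n^{-\theta}\log n$ by (5) below. In that case $S_n\lesssim n^{-\theta}$, because $N_l(t,b)\le1+\lambda_l(t/2)b^{-\rho_l}$.

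### 3.3. Polynomial tails

Under $(H_\xi)$ we have $\lambda_l(t)\asymp t^{-\xi_l}$. Integration gives

$$\Phi_n\asymp n^{-1/(1+\max(\xi,\rho))}(1+\log n)^{\mathbf 1_{\xi=\rho}}. \tag{5}$$

The same formula holds for $\Phi_{n,l}$, with $(\xi_l,\rho_l)$ in place of $(\xi,\rho)$.

The survival Clayton copula with parameter $\alpha>0$ has density

$$c(\mathbf u)=\prod_{k=0}^{d-1}(1+k\alpha)\ \prod_lv_l^{-\alpha-1}\ \Big(\sum_lv_l^{-\alpha}-d+1\Big)^{-d-1/\alpha},\qquad v_l=1-u_l.$$

**Proposition 3.1.** *Assume $(H_\xi)$, and let $P\in\Pi$.*

1. *If $P$ has a survival Clayton copula, with any $\alpha>0$, then $R_n(P)\asymp\Phi_n$.*
2. *If $P$ has a copula density with $0<m_c\le c\le M_c<\infty$, then $R_n(P)=n^{-1/(1+\gamma)+o(1)}$ with $\gamma=\max(\rho,\max_l\xi_l)$.*

Independence is thus not the worst case, and Clayton dependence of any strength already gives the worst rate. For example, take $d=2$, $\beta=(2,2)$ and two Student margins with 3 degrees of freedom. The rate is $n^{-2/3+o(1)}$ under independence and $n^{-3/5}$ under a survival Clayton copula. In particular, bounding the copula density on the whole cube can change the minimax exponent.

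## 4. Limits of coordinatewise warping

We call an estimator *separable* if it has the form

$$\widehat r(\mathbf x)=\frac{w(\mathbf x)}n\sum_{i=1}^nY_i\prod_{l=1}^dk_l(x_l,X_{l,i}),$$

with nonrandom measurable functions $w,k_1,\dots,k_d$. These functions may depend on $n$, $\beta$ and $P$. No condition is placed on their sign, support or regularity.

The estimator (2) is separable. It remains so if each $F_l$ is replaced by any other warping, each $h_l$ by a function of $x_l$, and $1/c$ by any other nonrandom normalization.

Let $D=\{l:\xi_l>\rho_l\}$ be the set of heavy-tailed coordinates, and put $\gamma_{sep}=\sum_l\max(\xi_l,\rho_l)$. Let $P^\circ\in\Pi$ be the law under which the coordinates in $D$ have a survival Clayton copula, while the others are independent of them and of each other. If $|D|\le1$, then $P^\circ$ is the independent design.

**Theorem 4.1.** *Assume $(H_\xi)$ and $d\ge2$.*

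1. *Under the design $P^\circ$, every separable estimator satisfies*
$$\sup_{r\in\mathcal H(\beta)}\mathbb E\|\widehat r-r\|_{P^\circ}^2\gtrsim n^{-1/(1+\gamma_{sep})}.$$
2. *If all $\beta_l\le1$, then for every $P\in\Pi$ some separable estimator has maximal risk $\lesssim n^{-1/(1+\gamma_{sep})}(1+\log n)^d$. The logarithm is not needed if $\xi_l\ne\rho_l$ for all $l$.*
3. *Under the independent design, the estimator (2) with fixed kernels $K_l\in L^1\cap L^2$ and any nonrandom bandwidths has maximal risk $\gtrsim n^{-1/(1+d+\xi)}$.*

We have $\gamma_{sep}>\max(\xi,\rho)$ exactly when the differences $\xi_l-\rho_l$ take both strict signs. In that case, no choice of warping, kernel or nonrandom bandwidth is minimax. The fine resolution needed for a light-tailed coordinate in the bulk is also imposed in the sparse tail of a heavy-tailed one.

For example, take $\beta=(2,2)$ and Student margins with 3 and 12 degrees of freedom. Every copula then allows the rate $n^{-2/3}$. Yet with independent covariates, no separable estimator does better than $n^{-12/19}$, and (2) does no better than $n^{-12/41}$. This does not contradict Chagny et al. (2019), whose smoothness assumption concerns the warped function.

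## 5. Data-driven regression estimate

The remedy is to let the resolution in every direction depend on the whole point $\mathbf x$. Fix a degree $m\geq0$. For $\mathbf a\in[0,1]^d$, define $\widehat r_{\mathbf a}$ separately on each half-open unit cube $C$ of the integer lattice. Let $N_C$ be the number of design points in $C$.

- If $N_C=0$, set $\widehat r_{\mathbf a}=0$ on $C$.
- Otherwise, cut the $l$-th side of $C$ into $\lceil N_C^{a_l}\rceil$ equal pieces. Fit by least squares a piecewise polynomial of degree at most $m$ in each variable, and clip it to $[-1,1]$.

Let $L=\lceil\log n\rceil$. Compute $\widehat r_{\mathbf a}$ from the first $\lceil n/2\rceil$ observations, for each $\mathbf a\in\{0,1/L,\dots,1\}^d$. Let $\widetilde r$ be the candidate with the smallest squared prediction error on the remaining observations.

**Theorem 5.1.** *Assume $(H_{uni})$, $n\geq2$ and $\max_l\beta_l\le m+1$. Then, with a constant that also depends on $m$,*

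$$\sup_{P\in\Pi}\ \sup_{r\in\mathcal H(\beta)}\mathbb E\|\widetilde r-r\|_P^2\lesssim\Phi_n.$$

The estimator uses neither the margins, nor the copula, nor $\beta$. Together with Theorem 3.1, this shows that knowing them improves the worst-case risk by at most a constant factor.

## 6. Concluding remarks

Unimodal margins determine the worst-case difficulty of regression up to constants, through a product of interquantile ranges. They do not in general lead to optimal smoothing windows of product form.

Three points remain open. For arbitrary margins, Theorem 3.2 leaves a logarithmic gap. The lower bounds of Theorem 4.1 do not cover weights that depend on the sample, such as ranks, an estimated denominator or a selected bandwidth. Finally, we prove that $\gamma_{sep}$ is attained only when all $\beta_l\le1$.

## 7. Proofs

The upper bounds rely on the following result, in which $\widehat r$ is the least squares fit of minimal coefficient norm.

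**Theorem 7.1** (Mourtada et al., 2021, Theorem 1). *Let $V$ be a finite-dimensional space of functions, and assume $\mathbb E[Y^2|\mathbf X]\le M^2$. The least squares fit in $V$ from $N$ i.i.d. observations, clipped to $[-M,M]$, satisfies*

$$\mathbb E\|\widehat r-r\|_P^2\le\inf_{v\in V}\|v-r\|_P^2+\frac{8M^2\dim V}{N+1}.$$

We apply it with $M^2=2$. Further clipping to $[-1,1]$ only reduces the error.

For $r\in\mathcal H(\beta)$ and a box $Q$ with sides $h_l$, there is a polynomial $\pi$ of degree at most $m_l$ in $x_l$ such that

$$\sup_Q|r-\pi|^2\lesssim\sum_lh_l^{2\beta_l}. \tag{6}$$

Indeed, let $I_l$ be Lagrange interpolation in $x_l$ at $m_l+1$ equispaced nodes. It is bounded in the sup norm, and Taylor's formula gives $\sup_Q|r-I_lr|\lesssim h_l^{\beta_l}$. A telescoping sum yields (6) for $\pi=I_1\cdots I_dr$.

The lower bounds use bumps. Fix $\eta\in(0,1/2]$, and say that a box has *scale* $b\in(0,1]$ if its sides satisfy $\eta b^{\rho_l}\le h_l\le3b^{\rho_l}$. Any box with sides at least $\eta$ can be tiled by boxes of scale $b$ with $h_l\le b^{\rho_l}$.

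Let $\psi$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)$, and equal to 1 on $[1/3,2/3]$. For a box $Q=\prod_l[z_l,z_l+h_l]$ of scale $b$, put

$$\psi_Q(\mathbf x)=\kappa\sqrt b\,\prod_l\psi\Big(\frac{x_l-z_l}{h_l}\Big).$$

It equals $\kappa\sqrt b$ on the *core* of $Q$, the product of the middle thirds of its sides.

Since $\sqrt b\,h_l^{-\beta_l}\le\eta^{-\beta_l}$, we can fix $\kappa=\kappa(d,\beta,\eta)\le1$ so that all Hölder constants of $\psi_Q$ are at most $1/2$. Then every finite sum $\sum_Q\omega_Q\psi_Q$ over boxes with disjoint interiors, with $|\omega_Q|\le1$, belongs to $\mathcal H(\beta)$. The same construction applies to functions of a subset of the coordinates.

Finally, put $\phi(p)=p\min\{1,(np)^{-\theta}\}$ and $t_i=2^{-i}$.

**Lemma 7.1.** *Let $P$ be any design.*

1. *For any countable family of such boxes with disjoint interiors, $R_n(P)\ge\frac18\sum_Q\min(\|\psi_Q\|_P^2,1/n)$.*
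2. *Suppose that $P\ge p_k\,\mathrm{Leb}$ on disjoint boxes $B_k$ with sides at least $\eta$. Then $R_n(P)\gtrsim\sum_k|B_k|\phi(p_k)$, with a constant that also depends on $\eta$.*

*Both statements hold for a subset of the coordinates, with the corresponding margin of $P$ and the corresponding $\theta$.*

*Proof.* The first part is Assouad's argument (Tsybakov, 2009, Chapter 2). It suffices to treat finite families. Shrink each bump so that $\|\psi_Q\|_P^2\le1/n$, and draw the $\omega_Q$ independently and uniformly in $\{0,1\}$.

Changing one $\omega_Q$ gives a Kullback divergence $n\|\psi_Q\|_P^2/2\le1/2$, hence a total variation distance at most $1/2$. The losses on $Q$ under the two hypotheses add up to at least $\|\psi_Q\|_P^2/2$. The Bayes risk on $Q$ is therefore at least $\|\psi_Q\|_P^2/8$.

For the second part, tile $B_k$ at scale $b_k=\min\{1,(np_k)^{-\theta}\}$. Each tile satisfies $\|\psi_Q\|_P^2\gtrsim b_kp_k|Q|$, and $b_kp_k|Q|\le p_kb_k^{1+\rho}\le1/n$. Summing with the first part gives the claim. ∎

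### 7.1. Proof of Theorem 3.1

*Upper bound for every coupling.* Take the estimator $\widehat r_{\mathbf a}$ of Section 5, with $a_l=\theta\rho_l$ and $m=\max_lm_l$. Condition on which observations fall in a unit cube $C$. They are then i.i.d., with design $P(\cdot|C)$.

For $N_C\ge1$, the fitted space has dimension $\lesssim N_C^{1-\theta}$, and its squared approximation error is $\lesssim N_C^{-\theta}$ by (6). By Theorem 7.1, the conditional risk in $L^2(P(\cdot|C))$ is $\lesssim(N_C+1)^{-\theta}$. This also holds for $N_C=0$. Since $\mathbb E(N_C+1)^{-1}\le\min\{1,1/(nP(C))\}$, Jensen's inequality gives

$$\sup_r\mathbb E\|\widehat r_{\mathbf a}-r\|_P^2\lesssim U_n(P):=\sum_C\phi(P(C)). \tag{7}$$

For $i\ge2$, let $\mathcal C_i$ be the set of unit cubes that meet $\prod_l[F_l^{-1}(t_i),F_l^{-1}(1-t_i)]$, and put $\mathcal C_1=\emptyset$. Then $|\mathcal C_i|\le\prod_l(\lambda_l(t_i)+2)\lesssim\Lambda(t_i)$. Whatever the copula, the cubes of $\mathcal C_i\setminus\mathcal C_{i-1}$ have total mass at most $4dt_i$. Hölder's inequality gives

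$$\sum_{C\in\mathcal C_i\setminus\mathcal C_{i-1}}\phi(P(C))\lesssim\min\{t_i,\ n^{-\theta}t_i^{1-\theta}\Lambda(t_i)^\theta\}.$$

Cubes outside $\bigcup_i\mathcal C_i$ have no mass, and the integrand of $\Phi_n$ is nonincreasing in $t$. Summing over $i$ therefore yields

$$U_n(P)\lesssim\Phi_n. \tag{8}$$

*Lower bound for $P^*$.* Use the grid of cubes of side $\lambda_0/4$. Let $B'(t)$ be the union of the open grid cubes contained in $B(t)$. By (3), every side of $B(t)$ has length at least $\lambda_0$ for $t\le1/4$. Hence $|B'(t)|\ge2^{-d}|B(t)|$. Set

$$p_t(\mathbf x)=\int_0^t\frac{\mathbf 1_{B'(s)}(\mathbf x)}{|B(s)|}\,ds.$$

The function $p_{1/4}$ is constant on each grid cube and lies below the density of $P^*$. Lemma 7.1 gives $R_n(P^*)\gtrsim\int\phi(p_{1/4})\,d\mathbf x$.

By (3), $|B(s)|\ge\Lambda(s)\ge\Lambda(t)$ for $s\le t$, so $p_t\le t/\Lambda(t)$. Moreover $\phi'(p)\ge(1-\theta)\min\{1,(np)^{-\theta}\}$. Consequently,

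$$\phi(p_{1/4}(\mathbf x))=\int_0^{1/4}\phi'(p_t(\mathbf x))\frac{\mathbf 1_{B'(t)}(\mathbf x)}{|B(t)|}\,dt\ \ge\ (1-\theta)\int_0^{1/4}\min\Big\{1,\Big(\frac{\Lambda(t)}{nt}\Big)^\theta\Big\}\frac{\mathbf 1_{B'(t)}(\mathbf x)}{|B(t)|}\,dt.$$

Integrating in $\mathbf x$ gives $R_n(P^*)\gtrsim\Phi_n$.

*Lower bound for every coupling.* In dimension one, the level coupling is $\mu_l$ itself. The previous step, applied to functions of $x_l$ alone, gives $R_n(P)\gtrsim\Phi_{n,l}$ for every $P\in\Pi$.

*Upper bound for $P^+$.* For real $N\ge1$, keep the unit intervals $I$ with $N\mu_l(I)\ge1$. Cut each of them into $\lceil(N\mu_l(I))^{\theta_l\rho_l}\rceil$ equal half-open pieces, and let $\mathcal I_l(N)$ be the family of all pieces. Put $e_l=|I'|^{2\beta_l}$ on each piece $I'$, and $e_l=1$ elsewhere. Since $\theta_l\rho_l=1-\theta_l$, the bound (8) in dimension one gives

$$|\mathcal I_l(N)|\lesssim N\Phi_{N,l},\qquad \int e_l\,d\mu_l\lesssim\Phi_{N,l}. \tag{9}$$

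Take $N=n$. The law $P^+$ is carried by a set that is totally ordered coordinatewise. The product boxes that meet this set form a chain, so there are at most $\sum_l|\mathcal I_l(n)|$ of them.

Let $V$ consist of the piecewise polynomials on these boxes, extended by zero. By (6), $r$ is approximated in $V$ with squared error $\lesssim\sum_le_l(x_l)$, $P^+$-almost everywhere. Theorem 7.1 and (9) give $R_n(P^+)\lesssim\sum_l\Phi_{n,l}$. ∎

### 7.2. Proof of Theorem 3.2

The function $b_n$ is nonincreasing and satisfies $b_n(t)\ge\min\{1,1/(nt)\}$. Hence $1/(4n)\le S_n\le1/4$, and

$$\int_0^{1/4}b_n\le\int_0^{1/4}\min(1,S_n/t)\,dt\le(1+\log n)S_n.$$

*Upper bound.* The indices $i\geq2$ with $b_n(t_i)<1/2$ form a finite range $2\le i\le i_0$. If there are none, then $\int_0^{1/4}b_n\ge1/8$ and the zero estimator suffices.

For each such $i$, put $s_i=2b_n(t_i)$. Products of optimal marginal covers give at most $nt_is_i$ boxes with sides $s_i^{\rho_l}$. Their union has mass at least $1-dt_i$ under every $P\in\Pi$.

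List all these boxes by increasing $i$, and assign each point to the first box that contains it. Let $V$ be the space of piecewise polynomials on the resulting cells, extended by zero. Then $\dim V\lesssim n\sum_it_is_i$.

The points assigned at stage $i$ have mass at most $4dt_i$, and their squared approximation error is $\lesssim s_i$. The unassigned points have mass at most $dt_{i_0}\le4d\,t_{i_0+1}b_n(t_{i_0+1})$. Theorem 7.1 bounds the risk by a multiple of $\sum_{i\geq2}t_ib_n(t_i)\lesssim\int_0^{1/4}b_n$.

*Lower bound.* Fix $t\le1/4$ and $0<b<b_n(t)$, and write $N_l=N_l(t,b)$. Then $\prod_lN_l>ntb$. Partition $\mathbb R$ into intervals $I$ of length $b^{\rho_l}$. We claim that

$$\sum_I\min\{\mu_l(I),t/N_l\}\ge t.$$

This is clear if at least $N_l$ intervals have mass above $t/N_l$. Otherwise those intervals have total mass below $1-t$, by the minimality of $N_l$, and the remaining intervals contribute more than $t$.

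There is thus a measure $\nu_l\le\mu_l$ of mass $t$ that gives each interval a mass of at most $t/N_l$. Put

$$\nu=t^{1-d}\bigotimes_l\nu_l,\qquad P=\nu+(1-t)^{1-d}\bigotimes_l(\mu_l-\nu_l).$$

Then $P\in\Pi$, and every grid box satisfies $\nu(Q)\le t/\prod_lN_l<1/(nb)$.

Split the grid boxes into $3^d$ classes according to their indices modulo 3. One class has $\nu$-mass at least $3^{-d}t$. The concentric triples of its boxes have scale $b$ and disjoint interiors, and their cores are the closures of the original boxes. Lemma 7.1 gives

$$R_n(P)\ge\tfrac18\sum_Q\min\{\kappa^2b\,\nu(Q),1/n\}\ge\tfrac18\kappa^23^{-d}\,tb.$$

Let $b\uparrow b_n(t)$, and take the supremum over $t$. ∎

### 7.3. Proof of Proposition 3.1

For $i\ge0$, consider the disjoint boxes

$$B_i=\prod_l\big[2^{i\xi_l},2^{(i+1)\xi_l}\big).$$

Their sides are bounded below, and $|B_i|\asymp t_i^{-\xi}$. On $B_i$ we have $1-F_l\asymp t_i$ and $f_l\asymp t_i^{1+\xi_l}$.

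The sum $\sum_lv_l^{-\alpha}-d+1$ lies between $\max_lv_l^{-\alpha}$ and $\sum_lv_l^{-\alpha}$. Hence $c\circ\widetilde F\asymp t_i^{1-d}$ on $B_i$, and the density of $P$ satisfies

$$p\asymp t_i^{1+\xi}\quad\text{on }B_i. \tag{10}$$

Lemma 7.1 gives $R_n(P)\gtrsim\sum_it_i\min\{1,(nt_i^{1+\xi})^{-\theta}\}\asymp\Phi_n$. Theorem 3.1 gives the converse inequality.

For the second part, note that $\phi(p)\le n^{-a}p^{1-a}$ for $0\le a\le\theta$. Moreover,

$$\sum_CP(C)^{1-a}\le M_c^{1-a}\prod_l\sum_{k\in\mathbb Z}\mu_l([k,k+1))^{1-a},$$

which is finite if $a<1/(1+\xi_l)$ for every $l$. The upper bound follows from (7).

Lemma 7.1 on $[0,1]^d$ gives $R_n(P)\gtrsim n^{-\theta}$. Theorem 3.1 gives $R_n(P)\gtrsim\Phi_{n,l}\gtrsim n^{-1/(1+\xi_l)}$ for each $l$. ∎

### 7.4. Proof of Theorem 4.1

#### 7.4.1. Resolution of a separable estimator

Split the coordinates into two blocks, $\mathbf x=(u,v)$, and suppose that $P=P_1\otimes P_2$. Write the estimator as

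$$\widehat r(\mathbf x)=\frac{w(\mathbf x)}n\sum_iY_i\,k_u(U_i)\,k'_v(V_i),\qquad \mathbf X_i=(U_i,V_i).$$

Let $\Delta$ be its maximal risk, which we may assume finite. It is positive, since $\Delta\ge R_n(P)$. Taking $r=0$ gives

$$\int w(\mathbf x)^2\,\|k_u\|_{P_1}^2\|k'_v\|_{P_2}^2\,dP(\mathbf x)\le n\Delta. \tag{11}$$

In particular, the weight function is square integrable for $P$-almost every $\mathbf x$.

Let $\tau(\mathbf x)$ be the mean of $\widehat r(\mathbf x)$ when $r\equiv1$, and put $G=\{|\tau-1|\le1/2\}$. Since $\int(\tau-1)^2dP\le\Delta$, we have $P(G^c)\le4\Delta$. Define

$$\sigma_1(u)=\frac{\|k_u\|_{P_1}^2}{(\int k_u\,dP_1)^2},\qquad \sigma_2(v)=\frac{\|k'_v\|_{P_2}^2}{(\int k'_v\,dP_2)^2},$$

with the value $\infty$ where they are undefined. On $G$, the integrand in (11) equals $\tau^2\sigma_1\sigma_2$. Therefore

$$\int_G\sigma_1(u)\sigma_2(v)\,dP\le4n\Delta. \tag{12}$$

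Now take finitely many boxes of scale $b$ in the $u$-space, with disjoint interiors and each of $P_1$-mass at most $q$. Let $E$ be the union of their cores. We claim that

$$P_1\Big\{u\in E:\ \sigma_1(u)\le\frac1{9q}\Big\}\le\frac{8\Delta}{\kappa^2b}. \tag{13}$$

Take $r=\sum_Q\omega_Q\psi_Q(u)$ with independent uniform signs. At $\mathbf x\in G$, the bias equals

$$\sum_Q\omega_Q\Big(\tau(\mathbf x)\frac{\int k_u\psi_Q\,dP_1}{\int k_u\,dP_1}-\psi_Q(u)\Big).$$

Its mean square over the signs is the sum of the squared brackets.

Suppose that $u$ lies in the core of $Q$ and that $\sigma_1(u)\le1/(9q)$. By the Cauchy–Schwarz inequality, the first term in the bracket of $Q$ has modulus at most $\frac32\kappa\sqrt{bq\,\sigma_1(u)}\le\kappa\sqrt b/2$. The second term equals $\kappa\sqrt b$. The averaged squared bias is thus at least $\kappa^2b/4$.

It follows that such points of $G$ have $P$-mass at most $4\Delta/(\kappa^2b)$. Adding $P(G^c)$ proves (13). The same inequality holds for $\sigma_2$.

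#### 7.4.2. Proof of part 1

If $D$ or its complement is empty, the bound holds for all estimators, by the proof of Proposition 3.1. Otherwise, let $u$ collect the coordinates in $D$ and $v$ the others. Put $\xi'=\sum_{l\in D}\xi_l$ and $\rho'=\sum_{l\notin D}\rho_l$, so that $\gamma_{sep}=\xi'+\rho'$.

Let $\delta=M\Delta$, where $M$ is a large constant. If $\delta>1$ there is nothing to prove. The implied constants in (14) and (15) do not depend on $M$.

Choose $i\geq0$ with $t_{i+1}<\delta\le t_i$, and tile the box $B_i$ of the $u$-space at scale 1. By (10) in dimension $|D|$, we may take $q\asymp\delta^{1+\xi'}$, and $P_1(E)\asymp\delta$. The right side of (13) is $8\delta/(\kappa^2M)$. So, for large $M$,

$$\sigma_1\gtrsim\delta^{-1-\xi'}\ \text{ on a set of $P_1$-mass}\gtrsim\delta. \tag{14}$$

Next, tile the unit cube of the $v$-space at scale $\delta$. The density of $P_2$ is bounded above and below there, so $q\asymp\delta^{\rho'}$ and $P_2(E)\asymp1$. The right side of (13) is $8/(\kappa^2M)$. So, for large $M$,

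$$\sigma_2\gtrsim\delta^{-\rho'}\ \text{ on a set of $P_2$-mass}\gtrsim1. \tag{15}$$

The product of these two sets has mass $\gtrsim M\Delta$. For large $M$ this exceeds $8\Delta$, so at least half of that mass lies in $G$. Then (12) gives

$$n\Delta\gtrsim\delta\cdot\delta^{-1-\xi'}\cdot\delta^{-\rho'}=(M\Delta)^{-\gamma_{sep}},$$

which is the claim.

#### 7.4.3. Proof of part 2

Put $\gamma_l=\max(\xi_l,\rho_l)$, $\delta=n^{-1/(1+\gamma_{sep})}$ and $n_l=\delta^{-1-\gamma_l}$. Let $\ell=1$ if $\xi_l\neq\rho_l$ for all $l$, and $\ell=1+\log n$ otherwise. By (5) and (9),

$$|\mathcal I_l(n_l)|\lesssim\delta^{-\gamma_l}\ell,\qquad \int e_l\,d\mu_l\lesssim\delta\ell.$$

Let $k_l(x,z)=1$ if $x$ and $z$ lie in the same interval of $\mathcal I_l(n_l)$, and $k_l(x,z)=0$ otherwise. Let $w=1/P(Q)$ on each product box $Q$ of positive mass, and $w=0$ elsewhere.

On each such box, the mean of $\widehat r$ is the $P$-average of $r$. Since all $\beta_l\le1$, the squared bias at $\mathbf x$ is $\lesssim\sum_le_l(x_l)$, and its integral is $\lesssim\delta\ell$. The integrated variance is at most $2n^{-1}\prod_l|\mathcal I_l(n_l)|\lesssim\delta\ell^d$.

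#### 7.4.4. Proof of part 3

We may assume that $\Delta$ is below a small constant. Fix $l$, and take $u=x_l$. Here $w=1$, $\|k_u\|_{\mu_l}^2\le\|K_l\|_2^2/h_l$, and $|\int k'_v\,dP_2|\le\prod_{j\ne l}\|K_j\|_1$. On $G$ we therefore have $|\int k_u\,d\mu_l|\gtrsim1$, and hence $\sigma_1\lesssim1/h_l$.

The argument for (14), in dimension one, gives $\sigma_1\gtrsim\Delta^{-1-\xi_l}$ on a set of mass larger than $4\Delta$. This set meets $G$, so $h_l\lesssim\Delta^{1+\xi_l}$.

All bandwidths are thus small, and (11) becomes

$$n\Delta\ge\prod_l\frac1{h_l}\int K_l(z)^2(1-h_l|z|)_+\,dz\ \gtrsim\ \prod_l\frac1{h_l}\ \gtrsim\ \Delta^{-d-\xi}.\qquad∎$$

### 7.5. Proof of Theorem 5.1

Take $a_l=\lfloor L\theta\rho_l\rfloor/L$. For $1\le N\le n$, we have $e^{-1}N^{\theta\rho_l}\le N^{a_l}\le N^{\theta\rho_l}$. Hence (7) and (8) apply to this candidate, whose risk is $\lesssim\Phi_{\lceil n/2\rceil}\le2\Phi_n$.

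Condition on the first half of the sample. Let $n'=\lfloor n/2\rfloor$ and $\mathcal E_{\mathbf a}=\|\widehat r_{\mathbf a}-r\|_P^2$. Let $Z_{\mathbf a}$ be the average of $(Y_i-\widehat r_{\mathbf a}(\mathbf X_i))^2-\varepsilon_i^2$ over the second half. The selected index minimizes $Z_{\mathbf a}$.

Since $|\widehat r_{\mathbf a}-r|\le2$, the variable $Z_{\mathbf a}$ has mean $\mathcal E_{\mathbf a}$ and variance at most $8\mathcal E_{\mathbf a}/n'$. For $\mathcal E>0$ we have $(\mathcal E-2Z)_+\le(\mathcal E-Z)^2/\mathcal E$. It follows that $\mathbb E(\mathcal E_{\mathbf a}-2Z_{\mathbf a})_+\le8/n'$, which is trivially true also when $\mathcal E_{\mathbf a}=0$.

For every candidate $\mathbf a$,

$$\|\widetilde r-r\|_P^2\le2Z_{\mathbf a}+\sum_{\mathbf a'}(\mathcal E_{\mathbf a'}-2Z_{\mathbf a'})_+.$$

Taking expectations gives $\mathbb E\|\widetilde r-r\|_P^2\lesssim\Phi_n+(L+1)^d/n$. Finally, $\Lambda\ge\lambda_0^d$ implies $\Phi_n\gtrsim n^{-\theta}$. Since $\theta<1$, the second term is absorbed in the first. ∎
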